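\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\TF}{\mathsf{TF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cov}{Cov}

\title{Deep Transformers Need Nearly Full Rank\\ for Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers usually divide their embedding dimension among many attention heads, so that each head compares tokens through a form of low rank. One head of full rank $d$ finds nearest neighbors among unit vectors in $\R^d$ at every context length. Amsel, Yehudai and Bruna showed that depth lets low-rank heads do the same on short contexts, and conjectured that long contexts require full rank.

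In this paper, we prove this conjecture up to a factor $1-o(1)$ in the rank, for the task in which many tokens search at once, and we determine what a smaller rank costs. For every fixed $\varepsilon>0$, a constant-depth transformer with heads of rank $r\le(1-\varepsilon)d$ needs size $\exp(\Omega(d/\sqrt r))$, even on uniformly random inputs and even to do slightly better than the zero output. Here size bounds the number of heads and the magnitude of the weights; width and precision are unrestricted. We also show that size $\exp(O(d\log d/\sqrt r))$ suffices with one layer. Thus halving the rank raises the required size from $\poly(d)$ to $\exp(\widetilde\Theta(\sqrt d))$. Polynomial size requires rank $d-O(d/\log d)$. The lower bounds are unconditional.
\end{abstract}

\section{Introduction}

A Transformer \cite{Vaswani} moves information between tokens with attention heads. A head gives token $a$ a query $q_a\in\R^r$, a key $k_a\in\R^r$ and a value $v_a$, and returns to it the average
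\[
o_a=\frac{\sum_b \exp(\ip{q_a}{k_b})\,v_b}{\sum_b \exp(\ip{q_a}{k_b})}.
\]
The number $r$ is the \emph{rank}, or head dimension. It is usually the embedding dimension divided by the number of heads, so no single head can compare two tokens in full. Can the rest of the network make up for this?

For one layer, the answer is often negative. Amsel, Yehudai and Bruna \cite{AYB} studied the nearest neighbor function on the unit sphere in $\R^d$, which a single head of rank $d$ computes. They proved that one attention layer needs $(d/r)^{\Omega(1/\epsilon)}$ heads of rank $r$ to reach squared error $\epsilon$ in high dimension, even when there are only two points to choose from.

With more layers the picture changes. The same authors showed that two layers and polynomially many heads of rank one solve the two-point problem, by taking a majority vote. They conjectured that such constructions cannot scale, and that full rank is necessary for long contexts. A proof has to account for keys and queries that are nonlinear functions of the whole context.

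In this paper, we prove that depth does not compensate for the loss of any constant fraction of the rank. Our lower bound on the size of the network holds for every rank up to $(1-\varepsilon)d$, and we match it with a construction up to a logarithmic factor in the exponent.

\subsection{Nearest Neighbor Search}

\paragraph{Problem Statement.} The input has $2N$ tokens: \emph{probes} $x_1,\dots,x_N$ and \emph{items} $y_1,\dots,y_N$, all independent and uniform on the unit sphere $\Sph\subset\R^d$. Let $y_i^*$ be the item nearest to $x_i$. A transformer $\TF$ produces a vector $\TF_i\in\R^d$ at each probe, and its \emph{error} is
\[
\frac1N\sum_{i=1}^N\E\,\|\TF_i-y_i^*\|^2 .
\]
The zero output has error $1$.

\paragraph{The number of probes.} The target in \cite{AYB} is written for one probe, and an attention head applies it to all probes in parallel. We require this parallel version. Once the network has feed-forward layers, no separation is possible for one probe: the first layer copies the probe to every item, each item computes its own inner product, and a head of rank one selects the largest.

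\subsection{Main Results}

Informally, a transformer has \emph{size} $S$ if it has at most $S$ heads per layer, its token-wise maps are $S$-Lipschitz, and its queries, keys and values have norm at most $S$. Width, precision, masks and positional biases are unrestricted. See Definition~\ref{def:tf}.

\paragraph{Main Results: Limitations of low-rank attention.}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in(0,1)$ and $\delta=e^{-C_0/\varepsilon}$, and suppose that
\[
1\le r\le(1-\varepsilon)d,\qquad d^{1/\delta}\le N\le\exp(\delta d/\sqrt r).
\]
Then every transformer of rank $r$, depth $L$ and size $S\le N^{\delta/L^2}$ has error at least $0.9$.
\end{theorem}

So the size must grow polynomially with the context length, until the context length reaches $\exp(\Omega(d/\sqrt r))$. Taking $\varepsilon=100C_0/\log d$ and $N=\lfloor\exp(d^{0.49})\rfloor$ gives the following.

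\begin{corollary}\label{cor:full}
Transformers of size $\poly(d)$ and depth at most $d^{0.2}$ that achieve error below $0.9$ at every context length must have rank $d-O(d/\log d)$.
\end{corollary}

\paragraph{Main Results: Representational strength of low-rank attention.} The exponent $d/\sqrt r$ is the correct one.

\begin{theorem}\label{thm:upper}
Let $d$ be sufficiently large. For every $N$ and every $4\le r\le d$, some one-layer transformer of rank $r$ and size $\exp(O(d\log d/\sqrt r))$ has error at most $0.1$. For $r=d$, one head and size $\poly(d)$ suffice.
\end{theorem}

For fixed $\varepsilon$ and $L$, and $4\le r\le(1-\varepsilon)d$, the least size that gives error $0.1$ at every context length therefore lies between
\[
\exp\big(\Omega(d/\sqrt r)\big)\quad\text{and}\quad\exp\big(O(d\log d/\sqrt r)\big).
\]
We do not resolve ranks within $O(d/\log d)$ of $d$, the factor $\log d$ above, or the best dependence on $L$. Our lower bound also uses the bound on the weights, although it allows them to be as large as the lower bound itself.

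\subsection{Related Work}

\paragraph{The rank of attention.} Bhojanapalli et al.\ \cite{Bhoj} identified the head dimension as a limit on the attention patterns of one head. Sanford, Hsu and Telgarsky \cite{SHT} proved dimension lower bounds for one head and for one layer. The closest work is \cite{AYB}. Its lower bounds concern one layer, and they become exponential when the required error tends to zero with $d$. Its first bound needs no restriction on the weights. Ours applies to many layers and to error $0.9$.

\paragraph{Lower bounds for several layers.} Chen, Peng and Wu \cite{CPW} bound the product of head count, dimension and precision for decoders, a measure that does not separate rank from head count. They also show that general lower bounds for encoders would imply new circuit lower bounds. Our Lipschitz restriction avoids this barrier, since it rules out exact counting over all tokens. Hahn \cite{Hahn} applied input restrictions to hard attention, and Ding \cite{Ding} uses a switching lemma to collapse layers of top-$k$ attention. Our Lemma~\ref{lem:sens} is an argument of this kind, following Beame and H{\aa}stad \cite{BH}. Using low sensitivity to show that a network overlooks a planted structure goes back at least to Rossman \cite{Rossman}.

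\paragraph{Convex geometry and conditioning.} Our main argument tracks the volume of a Tukey depth region \cite{Tukey} while samples are revealed. Conditioning on samples and applying the chain rule is the method of \cite{Montanari,RT}. Bounding the number of faces of a polytope by its volume is an idea of Andrews \cite{Andrews}. Computing volumes through the gradient of a log-Laplace transform is a technique of Klartag \cite{Klartag}.

\paragraph{Dimension reduction for inner products.} Theorem~\ref{thm:upper} packs coordinates into large integers, enumerates the value of their inner product, and squares to turn equality into maximization. These steps are adapted from reductions of Williams \cite{Williams} and Chen \cite{Chen}.

\section{Preliminaries}

\paragraph{Notation.} Norms are Euclidean and logarithms are natural. We write $\Ball^k$ for the unit ball of $\R^k$, $\sigma$ for the uniform probability measure on $\Sph$, and $\mu$ for that on $\Ball^d$. Product measures are written $\sigma^2$ and $\mu^2$. For a set $R$ of pairs, $R(x)=\{y:(x,y)\in R\}$. The polar of a convex body $K$ is $K^\circ$, and $I(\cdot\,;\cdot)$ is mutual information. The letter $C$ denotes an absolute constant that may change between uses. All maps are measurable, and $n=2N$.

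\subsection{The Transformer Architecture}

\begin{definition}\label{def:tf}
A \emph{transformer} of rank $r$ and depth $L$ keeps a state $h_a^\ell$ at each position $a\in[n]$, where $h_a^0$ is the input token. Each of the $H$ heads of layer $\ell$ computes a query $q_a\in\R^r$, a key $k_a\in\R^r$ and a value $v_a$ as functions of $h_a^{\ell-1}$, and outputs
\[
o_a=\frac{\sum_b\exp(\ip{q_a}{k_b}+\beta_{ab})\,v_b}{\sum_b\exp(\ip{q_a}{k_b}+\beta_{ab})}.
\]
The biases $\beta_{ab}\in\R\cup\{-\infty\}$ are fixed, with a finite entry in every row. The state $h_a^\ell$ is a function of $h_a^{\ell-1}$ and the $H$ outputs at $a$. The output at a probe is its final state. All functions and biases may depend on $N$, the layer, the head and the position. States and values may have any finite dimension.

The transformer has \emph{size} $S\ge\max(d,2)$ if $H\le S$, all these functions are $S$-Lipschitz, and all queries, keys and values have norm at most $S$.
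\end{definition}

This covers residual connections, feed-forward layers, causal masks, and additive or rotary positional encodings. A standard pre-normalization transformer has size $\poly(S)$ if its widths, head count, weight norms and inverse normalization stabilizer are at most $S$.

\subsection{Tools from Probability, Geometry and Circuit Complexity}

\begin{fact}\label{fact:prob}
For $y\sim\sigma$ or $y\sim\mu$, $\E e^{\ip uy}\le e^{\|u\|^2/(2d)}$. For probability measures $P,Q$, the Donsker--Varadhan inequality states that $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$. Consequently:
\begin{enumerate}
\item[(a)] $\|\E_Py\|^2\le2\KL(P\|\mu)/d$;
\item[(b)] if $Q(E)\le e^{-s}$ with $s>0$, then $P(E)\le(\KL(P\|Q)+\log2)/s$.
\end{enumerate}
\end{fact}

\begin{fact}[see \cite{AGM}]\label{fact:convex}
The following hold in $\R^k$.
\begin{enumerate}
\item[(a)] (Santal\'o; Bourgain--Milman.) Every symmetric convex body $K$ satisfies
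$C^{-k}\vol(\Ball^k)^2\le\vol(K)\vol(K^\circ)\le\vol(\Ball^k)^2$.
\item[(b)] (Rogers--Shephard.) Every convex body $D$ satisfies $\vol(D-D)\le4^k\vol(D)$.
\item[(c)] (Urysohn.) For compact $\Sigma$ and a standard Gaussian vector $g$,
$(\vol\Sigma/\vol\Ball^k)^{1/k}\le\frac2{\sqrt k}\,\E\sup_{z\in\Sigma}\ip gz$.
\item[(d)] (Pr\'ekopa.) If $\theta$ is uniform on a convex body, then $s\mapsto\Pr[\ip\theta u>s]$ is log-concave for every $u$.
\end{enumerate}
\end{fact}

\begin{fact}[Bobkov and Chistyakov \cite{BC}]\label{fact:BC}
The average of $J$ independent random vectors in $\R^k$, each with density at most $M$, has density at most $(eJ)^{k/2}M$.
\end{fact}

A \emph{$p$-random restriction} independently leaves each Boolean variable free with probability $p$, and otherwise gives it a uniform value. We use the switching lemma for the canonical decision tree, whose accepting leaves identify the first satisfied term.

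\begin{fact}[H{\aa}stad; see {\cite[Lemma 1]{Thapen}}]\label{fact:switch}
Fix an ordered list of conjunctions of width at most $w$, and let $p<1/9$. After a $p$-random restriction, the first satisfied conjunction is determined by a decision tree of depth at most $t$, except with probability $(9pw)^t$.
\end{fact}

\section{Hardness of Nearest Neighbor Search}

The proof has two parts. The first shows that a low-rank comparison which accepts few pairs must miss almost all near pairs. The second shows that an item can affect a probe only through a few such comparisons.

Let $G=\{(x,y)\in\Sph\times\Sph:\ip xy\ge\tau_0\}$, where $\tau_0$ is chosen so that $\sigma^2(G)=10/N$. Every section of $G$ has measure $10/N$. Hence a probe and its nearest item form a pair in $G$, except with probability at most $e^{-10}$.

\begin{definition}
A \emph{score of rank $r$} is a function $s(x,y)=\ip{q(x,\lab(y))}{k(y)}$, where $q$ and $k$ take values in $\Ball^r$ and the label $\lab(y)$ takes at most $4N^2$ values. Its \emph{accepting set} is $R=\{s\ge0\}$, and its \emph{enlarged accepting set} is $R^+=\{s\ge-N^{-8}\}$.
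\end{definition}

The label will absorb positional biases. No continuity is assumed.

\begin{theorem}\label{thm:score}
There is an absolute constant $C_1$ with the following property. Let $\varepsilon\in(0,1)$, $c=e^{-C_1/\varepsilon}$ and $\kappa=c^2/10$. Suppose that $1\le r\le(1-\varepsilon)d$ and $c^{-5}\log d\le\log N\le c^5d/\sqrt r$. Then for every score of rank $r$,
\[
\sigma^2(R^+)\le N^{-1+\kappa}\quad\Longrightarrow\quad\sigma^2(R\cap G)\le N^{-1-\kappa}.
\]
\end{theorem}

Counting queries cannot prove this. A query carries about $r\log N$ bits, which is more than enough to describe $x$ when $r\gg d/\log N$. Instead, we hide an item $y$ and reveal, one at a time, probes that are near $y$ and accept it. Each probe confines the key of $y$ to a halfspace. We show that the regions left by different probes rarely overlap, so a typical step shrinks the volume of the region by a factor $e^{-\Omega(d)}$. This continues for about $d/\log N$ steps, but the log-volume has range only $O(r\log N)$. Hence $\log N=\Omega(d/\sqrt r)$. The proof is in Appendix~\ref{app:score}.

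For the second part, fix a probe position $i$ and an item position $j$. Given an input $Z$, let $Z[x]$ be $Z$ with token $i$ replaced by $x$. Let $Z[x,y]$ be $Z[x]$ with token $j$ replaced by $y$.

\begin{theorem}\label{thm:decouple}
There is an absolute constant $C_2\ge1$ with the following property. Let $\TF$ have rank $r$, depth $L$ and size $S\ge\log N$, and suppose $\Gamma:=S^{C_2L^2}\le N$. Then there is a network $\TF^g$ with a random seed $g$ whose outputs, on each input, are all within $0.01$ of those of $\TF$ with probability at least $1-1/N$.

Moreover, for each $(g,Z)$ there are sets $U_a\subseteq\Sph$ for $a\in[n]$, and families $\mathcal R_{ij}$ of at most $3\Gamma^5$ scores of rank $r+2$, such that the following hold. Expectations are over $g$ and a random input $Z$.
\begin{enumerate}
\item[(a)] If $\TF^g_i(Z[x,y])\ne\TF^g_i(Z[x])$, then $x\in U_i$, or $y\in U_j$, or a score in $\mathcal R_{ij}$ accepts $(x,y)$.
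\item[(b)] $\E\sum_a\sigma(U_a)\le2N/\Gamma$.
\item[(c)] $\E\sum_{i,j}p_{ij}\le7N\Gamma^2$, where $p_{ij}$ is the $\sigma^2$-measure of the union of the enlarged accepting sets of $\mathcal R_{ij}$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:decouple}. The two parts combine as follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The range of $N$ is nonempty only if $d\ge\delta^{-2}\log d$, so we may assume that $d$ is large and $r+2\le(1-\varepsilon/2)d$. For $C_0$ large, Theorem~\ref{thm:score} applies with parameters $\varepsilon/2$ and $r+2$. Let $\kappa$ be its constant. Theorem~\ref{thm:decouple} also applies, and $d\le\Gamma\le N^{C_2\delta}\le N^{\kappa/10}$.

Draw a seed, an input and a uniform probe $i$, and resample the item nearest to that probe. Let $\pi$ be the probability that $\TF^g_i$ changes. For fixed $i,j$ and independent uniform $x,y$, the pair $(Z[x,y],Z[x])$ is distributed as a random input together with a copy in which item $j$ is resampled. Therefore
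\[
\pi\le e^{-10}+\frac1N\sum_{i,j}\Pr\big[(x,y)\in G,\ \TF_i^g(Z[x,y])\ne\TF_i^g(Z[x])\big].
\]
We bound the second term using (a). By (b), the cases $x\in U_i$ and $y\in U_j$ contribute at most $20/\Gamma$. By (c), the expected number of pairs with $p_{ij}>N^{-1+\kappa}$ is at most $7\Gamma^2N^{2-\kappa}$, so these pairs contribute at most $70\Gamma^2N^{-\kappa}$. For every other pair, Theorem~\ref{thm:score} applies to all scores in $\mathcal R_{ij}$. Thus
\[
\pi\le e^{-10}+20/\Gamma+70\Gamma^2N^{-\kappa}+3\Gamma^5N^{-\kappa}\le0.001.
\]

Project all outputs onto $\Ball^d$, which cannot increase the error. Condition on $g$, on $i$, on the position of the nearest item, and on the input after resampling. The output after resampling is now fixed, while $y_i^*$ is uniform on a cap centered at $x_i$. Its conditional mean is $tx_i$, where $t$ is the conditional mean of $\ip{x_i}{y_i^*}$. So the output after resampling has expected squared distance from $y_i^*$ at least
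\[
1-\E t^2\ge1-\E\max_j\ip{x_i}{y_j}^2\ge1-C\log N/d\ge0.99.
\]
The error of $\TF^g$ is therefore at least $0.99-4\pi$. The error of $\TF$ is at least $0.99-4\pi-0.04-4/N\ge0.9$.
\end{proof}

\section{Representational Strength of Low-Rank Attention}

We first show that the nearest item is either close to the probe or separated from the other items.

\begin{lemma}\label{lem:gap}
With probability $1-o(1)$ as $d\to\infty$, uniformly in $N$, the following holds for a probe $x$ with nearest item $y^*$. If $N\ge20^d$, then $\|x-y^*\|\le0.2$. If $N<20^d$, then $\ip x{y^*}\ge\ip xy+d^{-3}$ for every other item $y$.
\end{lemma}

\begin{proof}
The distance from $x$ to an item has density $c_d\rho^{d-2}(1-\rho^2/4)^{(d-3)/2}$ on $[0,2]$, with $c_d\le\sqrt d$. Let $V$ be its distribution function. Then $V(\rho)/\rho^{d-1}$ is nonincreasing, and $(\rho/2)^{d-1}\le V(\rho)\le\rho^{d-1}$. The lower bound gives the first claim.

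For $2\le N<20^d$, let $\rho_1\le\rho_2$ be the two smallest distances. The upper bound gives $\rho_1\ge1/40$ with probability $1-o(1)$. Given $\rho_2$, monotonicity gives $\rho_1\le(1-d^{-2})\rho_2$ with probability at least $1-1/d$. The gap in inner products is then $(\rho_2^2-\rho_1^2)/2\ge d^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $N\ge20^d$, output the probe itself. Otherwise we mask every head so that it attends only to items, and work on the event of Lemma~\ref{lem:gap}. For $r=d$, the score $d^5\ip xy$ puts weight at most $Ne^{-d^2}=o(1)$ outside $y^*$, which proves the last claim. For general $r$ we proceed in three steps.

\emph{Rounding.} Let $\varphi:\R\to\R$ round to the nearest integer, except within distance $d^{-2}$ of a half-integer, where it interpolates linearly. Put $\hat y=\varphi(d^5y)$, coordinate by coordinate. Choose a $\poly(d)$-Lipschitz penalty $\psi(y)\in[0,1]$ that equals $1$ if some coordinate of $d^5y$ is within $d^{-2}$ of a half-integer, and equals $0$ if none is within $2d^{-2}$. Both $x$ and $y^*$ are marginally uniform, so $\psi(x)=\psi(y^*)=0$ with probability $1-O(d^{-1/2})$. Assume this too. For all unit vectors,
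\[
\big|d^{-10}\ip{\hat x}{\hat y}-\ip xy\big|\le3d^{-4.5},
\]
so $\ip{\hat x}{\hat y}\ne\ip{\hat x}{\hat y^*}$ for every item $y\ne y^*$.

\emph{Packing.} Let $T=\lfloor\sqrt r\rfloor-1$, $J=\lceil d/T\rceil$ and $B=d^{12}$. Split the coordinates into $T$ blocks of length $J$, padding with zeros. Define $u(x),v(y)\in\R^T$ by
\[
u_t(x)=\sum_{j=0}^{J-1}\hat x_{t,j}B^j,\qquad v_t(y)=\sum_{j=0}^{J-1}\hat y_{t,j}B^{J-1-j}.
\]
Then $\ip{u(x)}{v(y)}$ is a polynomial in $B$ whose coefficients have absolute value less than $B/2$. The coefficient of $B^{J-1}$ is $\ip{\hat x}{\hat y}$. So when $\hat x$ and $\hat y$ are integral, the integer $\ip{u(x)}{v(y)}$ determines $\ip{\hat x}{\hat y}$.

\emph{Attention.} For each integer $w$ with $|w|\le B^{2J}$, use one head with values $y$ and scores
\[
-d^2\Big[\big(\ip{u(x)}{v(y)}-w\big)^2+\psi(y)\Big].
\]
Expanding the square shows that this head has rank at most $T^2+T+1\le r$. The head with $w=\ip{u(x)}{v(y^*)}$ gives $y^*$ score $0$. Any other item has either $\psi(y)=1$ or a different integer inner product, so its score is at most $-d^2$. This head outputs a vector within $2Ne^{-d^2}$ of $y^*$.

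The probe averages its head outputs $o_w$ with weights proportional to $\exp(d^6\ip x{o_w})$. The result $o$ is a convex combination of items, and
\[
\ip xo\ge\max_w\ip x{o_w}-d^{-6}\log H\ge\ip x{y^*}-d^{-4}.
\]
By the gap, $o$ gives weight at least $1-1/d$ to $y^*$. The error is thus $o(1)$. The number of heads, the norms and the Lipschitz constants are all $B^{O(J)}=\exp(O(d\log d/\sqrt r))$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AYB} N.~Amsel, G.~Yehudai and J.~Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
\bibitem{Andrews} G.~E.~Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.}, 1963.
\bibitem{AGM} S.~Artstein-Avidan, A.~Giannopoulos and V.~Milman. \emph{Asymptotic Geometric Analysis, Part I}. AMS, 2015.
\bibitem{BH} P.~Beame and J.~H{\aa}stad. Optimal bounds for decision problems on the CRCW PRAM. \emph{J. ACM}, 1989.
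\bibitem{Bhoj} S.~Bhojanapalli, C.~Yun, A.~S.~Rawat, S.~Reddi and S.~Kumar. Low-rank bottleneck in multi-head attention models. \emph{ICML}, 2020.
\bibitem{BC} S.~Bobkov and G.~Chistyakov. Bounds on the maximum of the density for sums of independent random variables. \emph{J. Math. Sci.}, 2014.
\bibitem{Chen} L.~Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. \emph{Theory of Computing}, 2020.
\bibitem{CPW} L.~Chen, B.~Peng and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem{Ding} Y.~Ding. Average-case lower bounds for sparse-attention LLMs. arXiv:2611.39147, 2026.
\bibitem{Hahn} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL}, 2020.
\bibitem{Klartag} B.~Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.}, 2006.
\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 2008.
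\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{Rossman} B.~Rossman. On the constant-depth complexity of $k$-clique. \emph{STOC}, 2008.
\bibitem{SHT} C.~Sanford, D.~Hsu and M.~Telgarsky. Representational strengths and limitations of transformers. \emph{NeurIPS}, 2023.
\bibitem{Thapen} N.~Thapen. Notes on switching lemmas. arXiv:2202.05651, 2022.
\bibitem{Tukey} J.~W.~Tukey. Mathematics and the picturing of data. \emph{Proc. International Congress of Mathematicians}, 1975.
\bibitem{Vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{Williams} R.~Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. \emph{SODA}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:score}}\label{app:score}

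The constants $C$ in this section do not depend on $C_1$, so we may take $c$ small compared with all of them. Set
\[
\tau=(1-1/d)^2\tau_0,\qquad\lambda=\tau d,\qquad m=\tau^2d/2 .
\]
Then $\lambda\tau=2m$ and $\lambda^2=2md$.

Fact~\ref{fact:prob} gives $10/N\le e^{-d\tau_0^2/2}$, so $\tau_0^2\le2c^5$. A coordinate of a uniform point on $\Sph$ has density at least $\frac12(1-t^2)^{d/2}$. Integrating over $[\tau_0,\tau_0+1/d]$ gives $\log N\le\frac12d\tau_0^2(1+C\tau_0^2)+C\log d$. Hence
\begin{equation}\label{eq:m}
\log N=(1+O(c^5))\,m,\qquad c^{-4}\log d\le m\le2c^5d/\sqrt r .
\end{equation}

Suppose that a score $s$ violates the theorem. Extend $q$, $k$ and $\lab$ to $\Ball^d\setminus\{0\}$ by normalizing their vector arguments. We derive a contradiction from four lemmas.

\subsection{A Distribution on Accepted Near Pairs}

\begin{lemma}\label{lem:P}
There is a probability density $p(x,y)$ with respect to $\mu^2$ such that:
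\begin{enumerate}
\item[(a)] $p(x,y)>0$ implies $s(x,y)\ge0$, $\ip xy\ge\tau$ and $\mu(R^+(x))\le e^{-(1-c^2)m}$;
\item[(b)] $p(x,y)$ and the conditional density $p(x\mid y)$ are at most $e^{(1+c^2)m}$, and the marginal density $p(y)$ is at most $e^{c^2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The points $x$ with $\sigma(R^+(x))>N^{-1+3\kappa}$ have measure at most $N^{-2\kappa}$. Deleting them removes measure at most $10N^{-1-2\kappa}$ from $R\cap G$, and leaves at least $N^{-1-\kappa}/2$. Condition $\sigma^2$ on what remains. The resulting density is at most $2N^{1+\kappa}$, and its $y$-marginal is at most $20N^\kappa$.

Multiply $x$ and $y$ by independent radii, each distributed as the norm of a sample from $\mu$ conditioned to be at least $1-1/d$. This event has probability at least $1/2$, so the densities grow by a factor of at most $4$. Finally, delete the points $y$ with marginal density below $1/2$. They carry mass at most $1/2$, and we renormalize. Now $p(x,y)$ and $p(x\mid y)$ are at most $16N^{1+\kappa}$, and $p(y)\le160N^\kappa$. The claims follow from \eqref{eq:m} and $\kappa=c^2/10$.
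\end{proof}

\subsection{Depth Regions of Keys}

Put $\alpha=cm$ and $\eta=N^{-8}/2$. Given a probability measure $\omega$ on $\Ball^d$, the \emph{mass} of a subset of $\R^r$ is the probability that it contains $k(y)$ for $y\sim\omega$. Let $D_0(\omega)\subseteq\Ball^r$ be the intersection of all closed halfspaces of mass greater than $1-e^{-\alpha}$. It has two properties.
\begin{enumerate}
\item[(D1)] A closed halfspace that meets $D_0(\omega)$ has mass at least $e^{-\alpha}$.
\item[(D2)] A closed halfspace that misses $D_0(\omega)$ has mass at most $(r+1)e^{-\alpha}$.
\end{enumerate}
For (D1), a closed halfspace of smaller mass lies in an open halfspace of mass below $e^{-\alpha}$, whose complement contains $D_0(\omega)$. For (D2), apply Helly's theorem inside $\Ball^r$. It shows that the part of the halfspace in $\Ball^r$ is covered by the complements of at most $r+1$ defining halfspaces. In particular, $D_0(\omega)$ is nonempty.

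Let $D(\omega)=D_0(\omega)+\eta\Ball^r$. For any two measures,
\begin{equation}\label{eq:range}
|\log\vol D(\omega)-\log\vol D(\omega')|\le r\log(1+1/\eta)\le10rm.
\end{equation}

The next lemma says that, once a few keys are discarded, the regions of all moderate reweightings of $\omega$ fit in one body of controlled volume.

\begin{lemma}\label{lem:container}
For every $\omega$ there are a set $E\subseteq\Ball^d$ with $\omega(E)\ge1-e^{-\alpha/3}$ and a convex body $K\subseteq\R^r$ with
\[
\vol K\le(C/c)^{r/2}\vol D(\omega),
\]
such that $D(\omega')\subseteq K$ for every probability measure $\omega'\le e^{2m}\omega$ with $\omega'(E)=1$.
\end{lemma}

\begin{proof}
Write $D=D(\omega)$, let $z_0$ be its centroid, and put $\bar k(y)=k(y)-z_0$ and $Q=(D-D)^\circ$. Every $\theta\in Q$ satisfies $\eta\|\theta\|\le1$ and $|\ip\theta{z-z_0}|\le1$ on $D$. By (D2),
\[
\omega\{y:|\ip\theta{\bar k(y)}|>1\}\le2(r+1)e^{-\alpha}.
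\]
Now let $\theta$ be uniform on $Q$, and define
\[
E=\big\{y:\Pr\nolimits_\theta[\,|\ip\theta{\bar k(y)}|>1\,]\le e^{-\alpha/2}\big\}.
\]
Markov's inequality gives $1-\omega(E)\le2(r+1)e^{-\alpha/2}\le e^{-\alpha/3}$.

For $y\in E$, symmetry and Fact~\ref{fact:convex}(d) give $\Pr[\,|\ip\theta{\bar k(y)}|>t\,]\le e^{-\alpha t/2}$ for all $t\ge1$. Hence
\[
\E\exp\big(\tfrac\alpha4|\ip\theta{\bar k(y)}|\big)\le e^{\alpha/4}+e^{-\alpha/4}\le e^{\alpha/2}.
\]
Let $\bar\theta$ be the average of $J=\lceil4/c\rceil$ independent copies of $\theta$, and put $\gamma=J\alpha/4\ge m$. By independence,
\begin{equation}\label{eq:mgf}
\E\exp\big(\gamma|\ip{\bar\theta}{\bar k(y)}|\big)\le e^{2\gamma}\qquad(y\in E).
\end{equation}

Let $K_0$ be the closed convex hull of the sets $\pm(D(\omega')-z_0)$, over all $\omega'$ as in the statement, and let $K=z_0+K_0$. Take $z\in D_0(\omega')$. By (D1), the points $y\in E$ with $|\ip{\bar\theta}{\bar k(y)}|\ge|\ip{\bar\theta}{z-z_0}|$ have $\omega$-measure at least $e^{-\alpha-2m}\ge e^{-3\gamma}$. Allowing for the thickening by $\eta$, we obtain
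\[
\sup_{z\in K_0}\ip{\bar\theta}z\le1+3+\frac1\gamma\log\int_E\exp\big(\gamma|\ip{\bar\theta}{\bar k(y)}|\big)\,d\omega(y).
\]
By Jensen's inequality and \eqref{eq:mgf}, the left side has expectation at most $6$. It is nonnegative, so $\bar\theta\in12K_0^\circ$ with probability at least $1/2$. Fact~\ref{fact:BC} gives
\[
\tfrac12\le12^r\vol(K_0^\circ)\,(eJ)^{r/2}/\vol Q.
\]
By Fact~\ref{fact:convex}(a), $\vol K_0\le(CJ)^{r/2}\vol(D-D)$. Fact~\ref{fact:convex}(b) completes the proof.
\end{proof}

\subsection{A Small Set Serves Few Probes}

Write $\mathrm{cap}(x)=\{y:\ip xy\ge\tau\}$ and $\Lambda_\omega(x)=\log\int e^{\lambda\ip xy}\,d\omega(y)$. The exponent $d/2$ in the next lemma will be played against the exponent $r/2$ in Lemma~\ref{lem:container}.

\begin{lemma}\label{lem:overlap}
Let $\omega\le e^d\mu$ be a probability measure, and let $\omega(B)\le e^{-(1-c)m}$. Let $A$ be the set of $x\in\Ball^d$ with
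\[
\Lambda_\omega(x)\le(1+c)m\qquad\text{and}\qquad\omega(B\cap\mathrm{cap}(x))\ge e^{-(1+2c)m}.
\]
Then $\mu(A)\le(Cc)^{d/2}$.
\end{lemma}

\begin{proof}
Assume $A$ is nonempty, and write $\Lambda=\Lambda_\omega$. Under $\omega(\cdot\mid B)$, the cap of each $x\in A$ has measure at least $\beta=e^{-3cm}$. Choose a maximal collection $x_1,\dots,x_J\in A$ whose caps have pairwise intersections of conditional measure at most $\beta^2/2$. Let $M\ge J\beta$ be the sum of the conditional measures of these caps. Cauchy--Schwarz gives $M^2\le M+J^2\beta^2/2\le M+M^2/2$. Hence $J\le2/\beta\le e^d$.

By maximality, each $x\in A$ has an index $j$ with
\[
\omega(\mathrm{cap}(x)\cap\mathrm{cap}(x_j))\ge\beta^2\omega(B)/2\ge e^{-(1+9c)m}.
\]
The midpoint $u=(x+x_j)/2$ satisfies $\ip uy\ge\tau$ on this intersection. So $\Lambda(u)\ge(1-9c)m$, and
\begin{equation}\label{eq:jensen}
\Lambda(x)+\Lambda(x_j)-2\Lambda(u)\le20cm=:h.
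\end{equation}
Let $\omega^u$ be the measure with density $e^{\lambda\ip uy-\Lambda(u)}$ relative to $\omega$. Then
\[
\KL(\omega^u\|\omega^v)=\Lambda(v)-\Lambda(u)-\ip{\nabla\Lambda(u)}{v-u}.
\]
The left side of \eqref{eq:jensen} thus equals $\KL(\omega^u\|\omega^x)+\KL(\omega^u\|\omega^{x_j})$. Hence $u$ belongs to the compact set
\[
V_j=\{u\in\Ball^d:\KL(\omega^u\|\omega^{x_j})\le h\}.
\]
It follows that $A\subseteq\bigcup_j(2V_j-x_j)$, and it suffices to prove $\mu(V_j)\le(Cc)^{d/2}$. We estimate the volume of $\nabla\Lambda(V_j)$ in two ways.

For the upper bound, note that $\nabla\Lambda(u)=\lambda\,\E_{\omega^u}y$. Let $g$ be standard Gaussian and $t=\sqrt{2h}$. The Donsker--Varadhan and Jensen inequalities give
\[
\E\sup_{u\in V_j}\ip g{\nabla\Lambda(u)}\le\frac\lambda t\Big(h+\E\log\int e^{t\ip gy}d\omega^{x_j}\Big)\le\frac\lambda t\Big(h+\frac{t^2}2\Big)=\lambda\sqrt{2h}.
\]
By Fact~\ref{fact:convex}(c), $\vol\nabla\Lambda(V_j)\le(4\sqrt{mh})^d\vol\Ball^d$.

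For the lower bound, let $u\in\Ball^d$. Since $\lambda\le d$, we have $\omega^u\le e^{3d}\mu$. The differential entropy of $\omega^u$ is therefore at least $\log\vol\Ball^d-3d$. Gaussians maximize entropy for a given covariance, and $\vol\Ball^d\ge d^{-d/2}$, so $\det\Cov(\omega^u)\ge(Cd)^{-d}$. Thus
\[
\det\nabla^2\Lambda(u)=\det\big(\lambda^2\Cov(\omega^u)\big)\ge(m/C)^d.
\]
The function $\Lambda$ is strictly convex, so its gradient is injective, and $\vol\nabla\Lambda(V_j)\ge(m/C)^d\vol V_j$. The two bounds give $\mu(V_j)\le(Ch/m)^{d/2}$.
\end{proof}

\subsection{Revealing Probes One at a Time}

Let $T=\lfloor c^2d/m\rfloor$. By \eqref{eq:m},
\begin{equation}\label{eq:T}
T\ge c^{-2}\qquad\text{and}\qquad Td>10rm.
\end{equation}
Draw $Y$ from $p(y)$, and then draw $X_1,\dots,X_T$ independently from $p(x\mid Y)$. Define histories as follows. Start with $F_0=\lab(Y)$. Let $\omega_t$ be the law of $Y$ given $F_t$, and let $E_t$ and $K_t$ be the sets that Lemma~\ref{lem:container} assigns to $\omega_t$. Put
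\[
F_{t+1}=\big(F_t,\ \mathbf 1[Y\in E_t],\ X_{t+1}\big).
\]
Let $p_t(x)=\int_{E_t}p(x\mid y)\,d\omega_t(y)$. Given $F_t$, this is the density of $X_{t+1}$ on the event $Y\in E_t$. On that event $\omega_{t+1}=\omega_{t,X_{t+1}}$, where
\[
d\omega_{t,x}(y)=\frac{p(x\mid y)\,\mathbf 1[y\in E_t]}{p_t(x)}\,d\omega_t(y).
\]

Call step $t$ \emph{regular} if $Y\in E_t$ and $x=X_{t+1}$ satisfies
\begin{equation}\label{eq:regular}
p_t(x)\ge e^{-cm/2}.
\end{equation}
A step is irregular with probability at most $2e^{-cm/3}$. By Lemma~\ref{lem:P}(b), condition \eqref{eq:regular} implies
\begin{equation}\label{eq:dom}
\omega_{t,x}\le e^{(1+c)m}\omega_t,\qquad\text{and hence}\qquad D(\omega_{t,x})\subseteq K_t.
\end{equation}
Call a regular step \emph{good} if $x=X_{t+1}$ and $\omega_t$ also satisfy
\begin{equation}\label{eq:good}
\omega_t\le e^d\mu,\qquad\omega_t(R^+(x))\le e^{-(1-c)m},\qquad\Lambda_{\omega_t}(x)\le(1+c)m.
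\end{equation}

\begin{lemma}\label{lem:good}
The expected number of steps $t\in\{0,\dots,T-1\}$ that are not good is at most $CcT$.
\end{lemma}

\begin{proof}
We begin with the first condition of \eqref{eq:good}. In Bayes' formula for $d\omega_t/d\mu$, the numerator is at most $e^{2m(T+1)}\le e^{d/2}$. The denominator is the density of $F_t$ with respect to $\mu^t$ times counting measure on the label and the indicators. This reference measure has total mass at most $4N^22^T\le e^{d/4}$. So the denominator is below $e^{-d/2}$ with probability at most $e^{-d/4}$.

For the other two conditions, we show that a typical probe is nearly independent of its history. By Lemma~\ref{lem:P}(b) and Fact~\ref{fact:prob}(a),
\[
I(X_1;Y)\le(1+c^2)m,\qquad\E\|\E[X_1\mid Y]\|^2\le4m/d.
\]
The sum $W=X_1+\dots+X_T$ therefore satisfies $\E\|W\|^2\le T+4mT^2/d\le(1+4c^2)T$. Also $\ip WY\ge T\tau$. Apply Donsker--Varadhan, relative to $\mu$, to the law of $Y$ given $X_{\le T}$ and the function $\lambda\ip Wy$. The law of $Y$ has divergence at most $c^2m$ from $\mu$, so
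\[
I(X_{\le T};Y)\ge2mT-m\,\E\|W\|^2-c^2m\ge(1-5c^2)mT.
\]
Conditional independence and the chain rule give
\[
\sum_tI(X_{t+1};X_{\le t})=T\,I(X_1;Y)-I(X_{\le T};Y)\le6c^2mT.
\]
Let $\Xi$ consist of the label and all $T$ indicators. Then $F_t$ is a function of $(X_{\le t},\Xi)$, and
\[
\sum_tI(X_{t+1};\Xi\mid X_{\le t})=I(X_{\le T};\Xi)\le3m+T.
\]
With \eqref{eq:m} and \eqref{eq:T}, this yields
\begin{equation}\label{eq:info}
\sum_tI(X_{t+1};F_t)\le10c^2mT.
\end{equation}

Now put $f(x,y)=e^{(1-c^2)m}\mathbf 1[y\in R^+(x)]+e^{\lambda\ip xy-m}$. Almost surely $\int f(X_{t+1},y)\,d\mu\le2$. The last two conditions of \eqref{eq:good} hold unless
\begin{equation}\label{eq:bad}
\int f(X_{t+1},y)\,d\omega_t(y)>e^{cm/2}.
\end{equation}
Suppose $X_{t+1}$ and $F_t$ were drawn independently from their marginals. The average of $\omega_t$ is the law of $Y$, so the integral would have mean at most $2e^{c^2m}$. Then \eqref{eq:bad} would have probability at most $e^{-cm/4}$. By Fact~\ref{fact:prob}(b), its actual probability is at most $4(I(X_{t+1};F_t)+\log2)/(cm)$. Summing over $t$ and using \eqref{eq:info} proves the lemma.
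\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Fix a history $F_t$. The label is constant under $\omega_t$, so we omit it from $q$. Let $\mathcal X$ be the set of $x$ that satisfy \eqref{eq:regular} and \eqref{eq:good}. For $z\in\R^r$, put
\[
A_z=\{x\in\mathcal X:z\in D(\omega_{t,x})\}.
\]

We claim that $\mu(A_z)\le(Cc)^{d/2}$. Fix $x'\in A_z$. By Lemma~\ref{lem:P}(a), $\ip{q(x')}{k(y)}\ge0$ almost surely under $\omega_{t,x'}$. Hence $\ip{q(x')}{\cdot}$ is nonnegative on $D_0(\omega_{t,x'})$. For any $x\in A_z$, the region $D_0(\omega_{t,x})$ has a point within $2\eta$ of $D_0(\omega_{t,x'})$. So it meets the set $\{\ip{q(x')}{\cdot}\ge-2\eta\}$, which is a closed halfspace or all of $\R^r$. By (D1),
\[
\omega_{t,x}(R^+(x'))\ge e^{-cm}.
\]
The measure $\omega_{t,x}$ is concentrated on $\mathrm{cap}(x)$, so \eqref{eq:dom} gives $\omega_t(R^+(x')\cap\mathrm{cap}(x))\ge e^{-(1+2c)m}$. Lemma~\ref{lem:overlap}, with $B=R^+(x')$, proves the claim.

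By Fubini's theorem, \eqref{eq:dom} and the bound $p_t\le e^{2m}$,
\begin{align*}
\E\big[\mathbf 1[\text{step $t$ is good}]\,\vol D(\omega_{t+1})\ \big|\ F_t\big]
&\le e^{2m}\int_{K_t}\mu(A_z)\,dz\\
&\le e^{2m}(Cc)^{d/2}(C/c)^{r/2}\vol D(\omega_t).
\end{align*}
Since $d-r\ge\varepsilon d$, the factor in front of $\vol D(\omega_t)$ is at most $C^dc^{\varepsilon d/2}=C^de^{-C_1d/2}$. This is at most $e^{-5d}$ when $C_1$ is large.

Let $\Delta_t=\log\vol D(\omega_{t+1})-\log\vol D(\omega_t)$. By Markov's inequality, the probability that step $t$ is good and $\Delta_t>-4d$ is at most $e^{-d}$. By Lemma~\ref{lem:good}, the expected number of steps with $\Delta_t>-4d$ is therefore at most $CcT$. On a regular step, $\Delta_t\le d\log(C/c)$ by \eqref{eq:dom}. Irregular steps contribute at most $2e^{-cm/3}\cdot10rm\le1$ to each $\E\Delta_t$, by \eqref{eq:range}. Thus
\[
\E\sum_{t<T}\Delta_t\le T\big(-4d(1-Cc)+Cc\,d\log(C/c)+1\big)\le-Td.
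\]
The sum telescopes, so it is at least $-10rm$ by \eqref{eq:range}. This contradicts \eqref{eq:T}.
\end{proof}

\section{Proof of Theorem~\ref{thm:decouple}}\label{app:decouple}

\subsection{Replacing Averages by Samples}

Put $\zeta=S^{-9L}/100$ and $J=\lceil8S^2\zeta^{-2}\log(nHLN)\rceil$. Replace each head by $J$ \emph{selectors}. At position $a$, a selector picks the \emph{winner}: the position $b$ that maximizes
\[
\ip{q_a}{k_b}+\tilde\beta_{ab},\qquad\tilde\beta_{ab}=\beta_{ab}+g_{ab}.
\]
Ties go to the smallest position. The $g_{ab}$ are standard Gumbel variables, independent for all layers, selectors and pairs of positions. The head outputs the average of its $J$ selected values. This defines $\TF^g$, which has $H'=HJ\le S^{CL}$ selectors per layer.

Given the preceding layer, the Gumbel-max identity shows that the winners are independent samples from the softmax distribution. Their average value is at expected distance at most $S/\sqrt J\le\zeta/2$ from its mean. By McDiarmid's inequality, this distance exceeds $\zeta$ with probability at most $\exp(-J\zeta^2/(8S^2))$. So, with probability at least $1-1/N$, all sampling errors are at most $\zeta$.

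On that event, let $\epsilon_\ell$ be the largest distance between corresponding states of $\TF$ and $\TF^g$ after layer $\ell$. The unperturbed scores in layer $\ell$ differ by at most $2S^2\epsilon_{\ell-1}$. The softmax weights then differ by at most $4S^2\epsilon_{\ell-1}$ in $\ell_1$, and the head outputs by at most $5S^3\epsilon_{\ell-1}+\zeta$. Therefore $\epsilon_\ell\le S^8\epsilon_{\ell-1}+S^2\zeta$, which gives $\epsilon_L\le S^{9L}\zeta=0.01$. This is the first claim of the theorem.

\subsection{Each Position Depends on Few Tokens}

Let $Z^0=Z$, and let $Z^1$ be an independent input. For $\xi\in\{0,1\}^n$, \emph{run $\xi$} is the computation of $\TF^g$ on the tokens $Z_a^{\xi_a}$. Define the \emph{view} of position $a$ by
\[
W_a^0(\xi)=(a,\xi_a),\qquad W_a^\ell(\xi)=\big(W_a^{\ell-1}(\xi),W_{w_1}^{\ell-1}(\xi),\dots,W_{w_{H'}}^{\ell-1}(\xi)\big),
\]
where $w_1,\dots,w_{H'}$ are the winners at $a$ in layer $\ell$. Given $g,Z^0,Z^1$, a view determines its position, its state, and the earlier views at that position. Call $i$ \emph{sensitive} for $a$ at $\xi$ if flipping $\xi_i$ changes $W_a^L$. Let $\nu_a(\xi)$ be the number of such $i$.

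\begin{lemma}\label{lem:sens}
For every fixed $\xi$ and $a$, $\E\,\nu_a(\xi)\le\Gamma$ and $\E\,\nu_a(\xi)(\nu_a(\xi)-1)\le\Gamma^2$.
\end{lemma}

\begin{proof}
Exchanging $Z_b^0$ and $Z_b^1$ preserves their joint law, so these expectations do not depend on $\xi$. We may therefore fix $g,Z^0,Z^1$ and take $\xi$ uniform.

Let $t=\lceil\log_2(n^3H'L)\rceil$ and $p=1/(36H't)$. Apply one $p$-random restriction per layer. We claim that, except with total probability $n^{-2}$, every view at layer $\ell$ has a decision tree of depth at most $H't$ after $\ell$ restrictions. This holds for $\ell=0$.

Suppose it holds for $\ell-1$, and consider a selector at position $a$. For each position $b$, each leaf of the tree of $a$, and each consistent leaf of the tree of $b$, form the conjunction of the two paths. It has width at most $2H't$ and determines the score of $b$. List these conjunctions by decreasing score, breaking ties by position. The first satisfied conjunction determines the previous views of both $a$ and its winner. By Fact~\ref{fact:switch}, it has a tree of depth at most $t$ after the next restriction, except with probability $2^{-t}$. Running the $H'$ trees in turn determines $W_a^\ell$. A union bound over the $nH'L$ cases proves the claim.

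Complete the restriction uniformly to obtain $\xi$. Each coordinate was left free with probability $p^L$, independently of the others and of $\xi$. Let $\nu'$ count the free sensitive coordinates. Then $\nu'\le H't$ except with probability $n^{-2}$, so $\E(\nu')^2\le(2H't)^2$. Also
\[
\E\nu'=p^L\,\E\nu_a,\qquad\E\nu'(\nu'-1)=p^{2L}\,\E\nu_a(\nu_a-1).
\]
Finally, $2H't\,p^{-L}\le S^{C_2L^2}=\Gamma$ for a suitable $C_2$.
\end{proof}

We take $C_2$ large enough that also $LH'\le\Gamma$ and $16S^4\le\Gamma$.

\subsection{Changing Two Tokens}

Let $e_i$ be the $i$-th unit vector, and put
\[
A_i^\ell=\{a:W_a^\ell(e_i)\ne W_a^\ell(0)\}.
\]
These sets increase with $\ell$, and $A_i^0=\{i\}$. Given $(g,Z)$, they depend only on the token $Z_i^1$.

Fix $i\ne j$, a selector in layer $\ell$, and positions $a\in A_i^\ell$ and $b\in A_j^{\ell-1}$. Let $w$ be the winner at $a$ in run $e_i$. We say that $j$ \emph{disturbs} $i$ at this selector and these positions if $b=w$ or
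\begin{equation}\label{eq:disturb}
\ip{q_a(e_i)}{k_b(e_j)}-\ip{q_a(e_i)}{k_w(e_i)}+\tilde\beta_{ab}-\tilde\beta_{aw}\ \ge\ 0.
\end{equation}
Here the argument of a query or key is the run in which it is computed. We say that $i$ and $j$ \emph{conflict} if $A_i^L\cap A_j^L\ne\emptyset$, or if either disturbs the other somewhere.

A \emph{near tie} for $i,j$ is the event that the left side of \eqref{eq:disturb}, or its version with $i$ and $j$ exchanged, has absolute value at most $N^{-7}$ for some selector and some positions $a$ and $b\ne w$ with finite biases. The difference of two Gumbel variables has density at most $1/4$, and is independent of the preceding layers. So a near tie has probability at most $LH'n^3N^{-7}\le N^{-2}$.

\begin{lemma}\label{lem:super}
If $i$ and $j$ do not conflict, then $W_i^L(e_i+e_j)=W_i^L(e_i)$. If they conflict and there is no near tie, then both are sensitive for some common position at some $\xi\in\{0,e_i,e_j\}$.
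\end{lemma}

\begin{proof}
If $A_i^L$ and $A_j^L$ intersect, the second claim holds with $\xi=0$. Assume they are disjoint, and call $e_i+e_j$ the joint run. Consider the statement
\[
(\ast_\ell)\qquad W_a^\ell(e_i+e_j)=\begin{cases}W_a^\ell(e_i)&\text{if }a\notin A_j^\ell,\\ W_a^\ell(e_j)&\text{if }a\notin A_i^\ell.\end{cases}
\]
It holds for $\ell=0$. Suppose that $(\ast_{\ell-1})$ holds.

First let $a\in A_i^\ell$. Its queries in layer $\ell$ agree in run $e_i$ and in the joint run. Positions outside $A_j^{\ell-1}$ enter the layer with the same views in these two runs. Positions in $A_j^{\ell-1}$ enter with different views, and in the joint run they have their views from run $e_j$. If $j$ does not disturb $i$ at $a$, every selector at $a$ keeps its winner and that winner's view. Hence $W_a^\ell(e_i+e_j)=W_a^\ell(e_i)$. If $j$ does disturb $i$ at $a$ and there is no near tie, then some old winner either has a changed view or is strictly beaten. Hence $W_a^\ell(e_i+e_j)\ne W_a^\ell(e_i)$. The case $a\in A_j^\ell$ is symmetric.

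Now let $a$ be in neither set. Its queries agree in all four runs. Each of its selectors has the same winner $w$, with the same view, in runs $0$, $e_i$ and $e_j$. By $(\ast_{\ell-1})$, the position $w$ has this view in the joint run too, and every competitor has its view from run $e_i$ or from run $e_j$. So $w$ wins again.

Thus $(\ast_\ell)$ holds as long as no disturbance has occurred, which proves the first claim. For the second, take the first layer $\ell$ with a disturbance, say of $i$ by $j$ at $a$. Then $W_a^\ell(e_i)$ differs from both $W_a^\ell(0)$ and $W_a^\ell(e_i+e_j)$. These differences persist to layer $L$, so $i$ and $j$ are both sensitive for $a$ at $e_i$.
\end{proof}

Summing over probe positions $i$ and item positions $j$, Lemmas~\ref{lem:sens} and~\ref{lem:super} give
\begin{equation}\label{eq:conflicts}
\sum_{i,j}\Pr[\text{conflict or near tie for }i,j]\le3n\Gamma^2+1\le7N\Gamma^2.
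\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
Fix $(g,Z)$. Let $U_a$ be the set of values of $Z_a^1$ for which $|A_a^L|>\Gamma^2$. Since $\sum_a|A_a^L|=\sum_a\nu_a(0)$, Lemma~\ref{lem:sens} and Markov's inequality give (b).

Write $x=Z_i^1$ and $y=Z_j^1$. Everything in run $e_i$ is a function of $x$, and everything in run $e_j$ is a function of $y$. List the first $\lfloor\Gamma^2\rfloor$ elements of each $A_i^\ell$, padding with $i$ if necessary, and do the same for $j$. Each entry of a list is a function of $x$ alone or of $y$ alone. The family $\mathcal R_{ij}$ has three kinds of scores.

\emph{Shared positions.} For an entry $a(x)$ of the list of $A_i^L$ and an entry $b(y)$ of the list of $A_j^L$, use the label $b(y)$. Let the score be $0$ if $a(x)=b(y)$, and $-1$ otherwise. It has rank one.

\emph{Disturbances of $i$ by $j$.} For a selector in layer $\ell$ and entries $a(x)\in A_i^\ell$ and $b(y)\in A_j^{\ell-1}$, use the label $b(y)$. The left side of \eqref{eq:disturb} is an inner product in $\R^r$ between a function of $x$ and a function of $y$, plus an offset that depends only on $x$ and the label.

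\emph{Disturbances of $j$ by $i$.} Here $a$ and $w$ depend on $y$, and $b$ depends on $x$. Use the label $(a(y),w(y))$, which takes at most $4N^2$ values. The corresponding expression is the sum of an inner product in $\R^r$, a function of $y$ bounded by $S^2$, and the offset $\tilde\beta_{ab}-\tilde\beta_{aw}$. This offset again depends only on $x$ and the label.

In the last two kinds, clip the offset to $[-3S^2,3S^2]$, and set it to $3S^2$ when $b=w$. The other terms total at most $2S^2$ in absolute value. So the modified expression is nonnegative exactly when the disturbance occurs, and it lies in $[-N^{-7},0)$ only in a near tie. It is the inner product of two vectors in $\R^{r+2}$ of norm at most $4S^2$. One depends on $x$ and the label, and the other on $y$. Dividing each by $4S^2$ gives a score of rank $r+2$.

There are at most $(1+2LH')\Gamma^4\le3\Gamma^5$ scores. If $x\notin U_i$ and $y\notin U_j$, the lists are complete, so every conflict is accepted by some score. With Lemma~\ref{lem:super}, this proves (a). Finally, $16S^4N^{-8}\le N^{-7}$, so every enlarged accepting set lies in the event of a conflict or a near tie. Hence \eqref{eq:conflicts} proves (c).
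\end{proof}

\end{document}
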